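# The Cost of Robust Belief Aggregation in Liquidity-Constrained Lending

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender who can fund $K$ of $m$ borrowers pools the repayment beliefs of $n$ recommenders. York, Dahleh and Parkes elicit these beliefs truthfully, with a deterministic lending rule, when the pooling is linear. We determine the cost of extending this to rank-weighted averages, a class that contains the median and the trimmed means. The cost is the least worst-case deficit at which every misreport that costs the lender $\ell$ costs the recommender one unit. Mechanisms are deterministic, efficient and ex post incentive compatible, with non-negative payments that are additive across loans. Fix $n$, the weights and the profit threshold, and let $K\le m/3$ and $1\le\ell\le\epsilon K$ for a small constant $\epsilon$. The cost is $\Theta(K/\ell)$ if the weights never decrease with rank. It is $\exp(\Theta(m/\ell))$ if they decrease somewhere but never to zero, and it is infinite otherwise. In the middle case, with positive weights, small $K/m$ and $\ell=\Theta(K)$, the cost remains $\exp(\Theta(m/K))$ when losses are averaged over a uniform prior on the other recommenders. For a single loan, we also obtain an exponential separation between deterministic and randomized mechanisms.

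## 1 Introduction

Lenders who serve people without credit histories can ask members of the community who is likely to repay. Some of the answers will be careless or biased, and a standard defense is to put less weight on the most extreme ones. The median, the trimmed means, and their mixtures with the mean all do this.

York, Dahleh and Parkes [2021] give two mechanisms for eliciting such beliefs. Their truncated Winkler mechanism accepts any monotone aggregator, but fails when the lender cannot fund every good borrower. Their VCG scoring mechanism handles this liquidity constraint, but needs a linear aggregator. Neither mechanism randomizes. Under conditions on the prior and the weights, each recommender's uncertainty about the others makes its incentives strict.

In this paper, we ask what it costs to have a liquidity constraint and a robust aggregator together. Scaling down the payments shrinks the deficit and the incentives in the same proportion, so the two must be measured jointly. We call a mechanism *$\ell$-deterrent* if every misreport that lowers the lender's expected profit by at least $\ell$ lowers the recommender's expected payment by at least 1. The unit can stand for the effort of forming a belief, or for a favor from a borrower. For the mean, VCG scoring achieves this with deficit $O(K/\ell)$.

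We consider aggregators that put weight $\omega_j$ on the $j$-th lowest of $n\ge2$ reports. The cost is governed by

$$\rho=\prod_{j:\ \omega_j>\omega_{j+1}}\frac{\omega_j}{\omega_{j+1}}\in[1,\infty].$$

Throughout, $n$, the weights and the profit threshold are fixed. Mechanisms are ex post incentive compatible, and their payments are non-negative and additive across loans. They are deterministic and efficient unless we say otherwise. We prove the following.

1. **A classification of all rank-weighted aggregators** (Corollary 1). For $K\le m/3$ and $1\le\ell\le\epsilon K$, the least deficit of an $\ell$-deterrent mechanism is as follows.

   | Weights | Example | Least deficit |
   |---|---|---|
   | $\rho=1$ | mean, maximum | $\Theta(K/\ell)$ |
   | $1<\rho<\infty$ | $(\frac14,\frac12,\frac14)$ | $\exp(\Theta(m/\ell))$ |
   | $\rho=\infty$ | median, trimmed mean | no such mechanism |

2. **The exact base for one loan** (Theorems 1 and 2). For $K=1$, positive weights and small $\ell$, the least deficit is $\Theta(\rho^m/\ell)$. With weights $(\frac14,\frac12,\frac14)$ it is $\Theta(2^m/\ell)$.

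3. **An interim lower bound** (Theorem 6). Suppose that $\omega_1>0$, $\rho>1$, $K/m$ is small, and the other recommenders' beliefs are uniform. There is one fixed misreport that costs the lender $\Omega(K)$ in expectation. In every mechanism, it costs the recommender at most an $e^{-\Omega(m/K)}$ fraction of the deficit.

4. **A separation from randomized mechanisms** (Corollary 2). Let $K=1$, $\rho>1$ and $\ell=1/m$. Every deterministic mechanism, efficient or not, needs deficit $e^{\Omega(m)}$. A mechanism that occasionally lends at random needs $O(m^4)$.

The lower bounds come from borrowers who are not funded. Each such borrower's aggregate has a concave kink as a function of one recommender's report. The recommender could promote any of them, so its payment schedule must steepen at every kink, and these effects multiply. The matching mechanism leaves $O(\ell)$ marginal loans unscored. This lets it steepen the schedule once per $\Theta(\ell)$ kinks without changing who receives a loan.

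Section 2 gives the model. Section 3 treats small $\ell$ and develops the tools for the lower bounds. Section 4 treats general $\ell$, interim incentives and randomization. Section 5 concludes.

### 1.1 Related Work

Othman and Sandholm [2010] introduced scoring for a decision maker who observes only the outcome of the chosen action. Chen et al. [2011] showed that strictly proper decision markets must randomize with full support. Oesterheld and Conitzer [2020] characterized the rules that elicit one expert's best recommendation. York et al. [2021] avoid randomization by using simultaneous reports, and they name better aggregation and the size of payments among their directions for future work.

The closest technical work is by Cai et al. [2013], who combine VCG payments with scoring rules. They show that bidder welfare plus a function of the bidders' forecasts can be maximized truthfully exactly when that function is convex in each forecast. This already gives the upper bound for $\rho=1$, and our Lemma 1 is their construction, which rests on Savage [1971]. Their converse uses the bidders' private values, which fix the scale of the objective. Recommenders have no such values, so a lender may rescale a non-convex aggregator, and the question becomes one of cost.

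Rescaling a function to make it convex is a classical idea [Debreu, 1976; Kannai, 1977]. Theorems 1 and 2 apply it to lending. Our main contributions are the matching bounds of Section 4, where many loans are contested at once.

Boutilier [2012] and Wüthrich, York and Parkes [2023] bound manipulation by experts who have outside interests, the latter in terms of a budget. In their models, the event is observed whatever the decision. Rank-weighted averages were introduced as ordered weighted averages by Yager [1988]. Jose and Winkler [2008] give evidence in favor of trimmed averages of forecasts.

## 2 Preliminaries

There are $m$ borrowers, $n\ge2$ recommenders, a limit of $K\le m$ loans, and a profit threshold $c\in[0,1)$. Recommender $i$ believes that borrower $q$ would repay with probability $p_{iq}\in[0,1]$. The lender's aggregator is

$$B(y)=\sum_{j=1}^n\omega_jy_{(j)},\qquad y_{(1)}\le\dots\le y_{(n)},\quad \omega_j\ge0,\quad\textstyle\sum_j\omega_j=1 .$$

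The *level* of borrower $q$ is $B(p_{1q},\dots,p_{nq})$. The lender's profit $W(S)$ from funding a set $S$ is the sum over $S$ of the true level minus $c$. We write $\omega_*$ for the least positive weight. All constants depend only on $\omega$ and $c$.

**Definition 1 (Elicitation mechanism).** Given reports $\hat p$, a mechanism funds a set $x(\hat p)$ of at most $K$ borrowers and observes their repayments $o_q\in\{0,1\}$. Recommender $i$ receives

$$\sum_{q\in x(\hat p)}s_{iq}(\hat p,o_q)-t_i(\hat p).$$

The *deficit* $D$ is the supremum, over reports and outcomes, of the total amount received.

This is the form used by York et al., except that $s_{iq}$ may depend on all reports. The extra freedom strengthens our lower bounds, and the mechanism of Section 4.3 uses it.

From now on, fix a recommender $i$ and the beliefs of the others, who report truthfully. Write $p\in[0,1]^m$ for the type of $i$, $r$ for its report, $x(r)$ for the funded set, and $U(p,r)$ for its expected payment. The *penalty* and the *damage* of the report are

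$$L=U(p,p)-U(p,r),\qquad \Delta=\max_{|S|\le K}W(S)-W(x(r)).$$

We use the following properties, each required for every recommender and all beliefs.

- *Admissible*: $L\ge0$ always, and net payments are never negative. These are weak ex post incentive compatibility and strong ex post individual rationality. They imply $0\le U\le D$.
- *Efficient*: the mechanism funds the $K$ highest reported levels above $c$, or all of them if there are fewer.
- *Tolerance $\eta$*: a borrower is never funded if $K$ others have reported levels more than $\eta$ above its own. An efficient mechanism has tolerance $0$.
- *$\ell$-deterrent*: $\Delta\ge\ell$ implies $L\ge1$.

Let $D^*$ be the infimum deficit of efficient, admissible, $\ell$-deterrent mechanisms.

The *section* $f_q(t)$ is the level of $q$ when $i$ reports $t$ on $q$. Let $y_1\le\dots\le y_{n-1}$ be the other reports on $q$, and put $y_0=0$ and $y_n=1$. Then $f_q$ is continuous and has slope $\omega_j$ on $(y_{j-1},y_j)$. A *kink* is a point $t$ where the slope drops. Its *level* is $f_q(t)$, and its *ratio* is the left slope divided by the right slope.

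If $\rho<\infty$, any zero weights come first. A section is then strictly increasing after a possibly trivial initial flat piece. Each of its slopes is at most $\rho$ times any later slope, and the ratios of its kinks multiply to at most $\rho$.

## 3 Small-Damage Setting: The Stretched Scoring Mechanism

### 3.1 The Stretched Scoring Mechanism

All of our deterministic mechanisms for constrained liquidity use the following payment rule.

**Lemma 1.** Let $K'\le K$, and let $\phi$ have slope at least 1 with $\phi(c)=0$. For each $q$, suppose that $g_q=\phi\circ\tilde f_q$ is convex and non-decreasing on $[0,1]$, with values and slopes at most $\Lambda$. Suppose that for each $r$, some set $T(r)\subseteq x(r)$ maximizes $\sum_{q\in T}g_q(r_q)$ over all sets of at most $K'$ borrowers. Pay the recommender

$$\frac2\ell\Big[K\Lambda+\sum_{q\in T(r)}\big(g_q(r_q)+g_q'(r_q)(o_q-r_q)\big)\Big],$$

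where $g_q'$ is a one-sided derivative. This payment lies in $[0,4K\Lambda/\ell]$, and

$$\frac\ell2L\ \ge\ \max_{|T|\le K'}\sum_{q\in T}\big(\tilde f_q(p_q)-c\big)-\sum_{q\in T(r)}\big(\tilde f_q(p_q)-c\big)\ \ge\ 0. \tag{1}$$

*Proof.* Members of $T(r)$ have $g_q(r_q)\ge0$, so each summand of the payment is at least $-\Lambda$. By convexity, it is at most $g_q(o_q)\le\Lambda$. Its expectation is at most $g_q(p_q)$, with equality if $r_q=p_q$. Hence

$$\frac\ell2L\ge\max_{|T|\le K'}\sum_{q\in T}g_q(p_q)-\sum_{q\in T(r)}g_q(p_q).$$

Pad both sets to size $K'$ with dummy borrowers at level $c$, and sort them by $\tilde f_q(p_q)$. The optimal set dominates $T(r)$ term by term. Since $\phi$ has slope at least 1, inequality (1) follows. ∎

**Definition 2 (Stretched scoring mechanism).** Lend efficiently. For each recommender, let $\phi$ be piecewise linear with $\phi(c)=0$ and initial slope 1. At each level that holds a kink of some section, multiply the slope by the largest ratio of a kink at that level. Pay as in Lemma 1, with $\tilde f_q=f_q$, $K'=K$, $T(r)=x(r)$ and $\Lambda=\rho^m$.

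**Theorem 1.** If $\rho<\infty$, then $D^*\le4nK\rho^m/\ell$ for all $K$ and all $\ell>0$.

*Proof.* The function $\phi$ is convex, and its slope increases enough to cancel every kink. So each $\phi\circ f_q$ is convex. The slope of $\phi$ is at most $\rho^m$, and the efficient set maximizes $\sum_q g_q(r_q)$. Lemma 1 gives admissibility, the bound on the deficit, and $L\ge2\Delta/\ell$. ∎

### 3.2 Contests

The lower bounds take place in a window of levels $[\alpha,\gamma]$, where $\gamma=\alpha+5\delta$. A section is *straight* if it is affine with positive slope on an interval whose image contains the window.

When $\rho>1$, fix an index $j$ with $\omega_j>\omega_{j+1}$, choosing one with $\omega_{j+1}=0$ if $\rho=\infty$. Put

$$\lambda=\omega_{j+1}/\omega_j,\qquad\sigma=(1-\lambda)/8,\qquad b=20\delta/\omega_* .$$

A section is *bent at $u\in[\alpha,\gamma]$* if, for some $t_0$ with $f(t_0)=u$, it has slope $\omega_j$ on $[t_0-b,t_0]$ and slope $\omega_{j+1}$ on $[t_0,t_0+b]$. Straight and bent sections both satisfy $f(0)\le\alpha$.

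**Lemma 2.** There are constants $\alpha>c$ and $\delta>0$, with $\gamma<1$, for which some section is straight. If $\rho>1$, they can be chosen so that the following also hold.

- We have $b\le\alpha$. If $\omega_1>0$, then $\alpha>1-\omega_1$.
- For each $u\in[\alpha,\gamma]$, some section is bent at $u$.
- If the other reports are independent and uniform, the section is straight with positive probability. For a constant $a_0>0$ and every Borel set $I\subseteq[\alpha,\gamma]$, it is bent at a level in $I$ with probability at least $a_0|I|$.

The proof is in the Appendix.

**Definition 3 (Contest).** For $1\le k\le K$, a *$k$-contest* consists of the others' beliefs, a report $r$, and a set $F$ of *free* borrowers, such that:

- $r_q=0$ and $f_q(0)\le\alpha$ for every $q\in F$;
- under $r$, at least $K$ borrowers have level at least $\alpha+\delta$, and at least $K-k$ of these have level at least $\gamma$.

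In a contest, we consider only types $p$ that agree with $r$ outside $F$, and we write $L(p)$ for the penalty of reporting $r$. For $v\in[\alpha,\gamma]$, let $z(v)$ be the type whose free coordinates are $z_q(v)=\max\{t:f_q(t)\le v\}$. Define

$$H(v)=L(z(v))\in[0,D].$$

**Lemma 3.** Consider a $k$-contest and an admissible mechanism with tolerance $\eta<\delta$. Then $L$ is convex and non-decreasing in the free coordinates, and:

(a) $H(v)=0$ for $v<\alpha+\delta-\eta$.

(b) If all free borrowers have level at most $v$ under $p$, then $L(p)\le H(v)$.

(c) If $v+\eta<\gamma$ and $k$ free borrowers have level above $v+\eta$ under $p$, then $L(p)\ge H(v)$.

(d) If $\eta=0$ and $k$ free borrowers are straight, then $H$ is convex on $(\alpha,\gamma)$ and $H(\alpha+\delta)=0$.

*Proof.* The function $V(p)=U(p,p)$ is a maximum of affine functions, so it is convex. Suppose that $p'$ differs from $p$ only on borrowers outside $x(p)$. Then

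$$V(p')\ge U(p',p)=V(p). \tag{2}$$

In particular, $V(p')=V(p)$ if the two types differ only on borrowers funded under neither.

A free borrower with level below $\alpha+\delta-\eta$ is never funded. So no free borrower is funded under $r$, and $L(p)=V(p)-V(r)$. The same observation gives (a). It also shows, by (2), that $V$ is minimized in each free coordinate at $0$. A convex function minimized at $0$ is non-decreasing. This proves monotonicity, and (b) follows.

For (c), hold the $k$ borrowers fixed. Together with the $K-k$ borrowers at level at least $\gamma$, they exclude every free borrower of level at most $v$. Lower all other free coordinates to $0$, which cannot increase $L$. Then raise them to $z_q(v)$, which leaves $L$ unchanged. The resulting type dominates $z(v)$.

For (d), let $\psi(v)$ be the penalty when the $k$ straight borrowers are at level $v$ and the other free coordinates are $0$. This type is affine in $v$, so $\psi$ is convex and hence continuous on $(\alpha,\gamma)$. By (b) and (c), $\psi(v)\le H(v)\le\psi(v')$ whenever $v<v'$. Thus $H=\psi$ on $(\alpha,\gamma)$, and (a) gives $H(\alpha+\delta)=0$. ∎

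For $K\le m/3$, a *standard $k$-contest* is built as follows. Exactly $K$ borrowers are not free. They are straight, and $r$ puts $K-k$ of them at level $\gamma$ and $k$ at level $\alpha+\delta$. There are also $k$ free straight borrowers. The remaining $N=m-K-k\ge m/3$ borrowers are free, and each proof will choose their sections.

Take the type that puts the free straight borrowers at level $\alpha+\delta+d$ and the other free coordinates at $0$. Reporting $r$ funds no free borrower, so its damage is at least $kd$. By Lemma 3(b), an admissible $\ell$-deterrent mechanism with tolerance below $\delta$ therefore satisfies

$$H(\alpha+\delta+\ell/k)\ge1\qquad\text{whenever }\ell\le k\delta. \tag{3}$$

### 3.3 One Contested Loan

**Theorem 2.** Suppose that all weights are positive, $\rho>1$, $K\le m/3$ and $0<\ell\le\delta$. Then $D^*\ge\delta\rho^{m-K-1}/\ell$. In particular, $D^*=\Theta(\rho^m/\ell)$ when $K=1$.

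*Proof.* Use a standard 1-contest. For each of the $N$ remaining borrowers, choose distinct reports of the others in $(\alpha+2\delta,\alpha+3\delta)$. All kink levels lie in this interval, and small shifts make them distinct. Since $3\delta\le\omega_1\alpha$, we have $f_q(0)\le(1-\omega_1)(\alpha+3\delta)\le\alpha$, as a contest requires.

Give one such borrower $q$ the coordinate $t$, and give the other free borrowers $0$. By Lemma 3(b)–(d), the penalty equals $H(f_q(t))$ whenever $f_q(t)\in(\alpha,\gamma)$. The penalty is convex in $t$. So at a kink of level $u$ and ratio $R$, we must have $H'_+(u)\ge R\,H'_-(u)$. The ratios of each borrower multiply to $\rho$, and therefore

$$H'_+(\alpha+3\delta)\ge\rho^N H'_-(\alpha+2\delta).$$

By (3) and convexity, $H'_-(\alpha+2\delta)\ge1/\ell$. Hence $D\ge H(\alpha+4\delta)\ge\delta\rho^N/\ell$. The upper bound for $K=1$ is Theorem 1. ∎

## 4 Large-Damage Setting: The Banded Scoring Mechanism

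### 4.1 An Exponential Lower Bound

When $k$ loans are contested, a single kink no longer forces $H$ to steepen. However, $k$ kinks at nearby levels do.

**Lemma 4.** In the setting of Lemma 3, let $\rho>1$, $0<h\le\delta$, $\eta<\sigma h$ and $[v-h,v+h]\subseteq[\alpha,\gamma]$. If $k$ free borrowers are bent at levels in $[v+h/4,\,v+h/2]$, then

$$H(v+\sigma h)\le\tfrac12\big(H(v-h)+H(v+h)\big). \tag{4}$$

*Proof.* Let $p$ be the midpoint of $z(v-h)$ and $z(v+h)$. By convexity, $L(p)$ is at most the right side of (4).

Consider a borrower $q$ bent at $v+d$, where $h/4\le d\le h/2$. We have $z_q(v-h)=t_0-(h+d)/\omega_j>t_0-b$.

If $\lambda>0$, then $z_q(v+h)=t_0+(h-d)/\omega_{j+1}<t_0+b$. On $[t_0-b,t_0+b]$, the section is the minimum of its two linear pieces. So

$$f_q(p_q)=v+\tfrac12\min\big\{(1-\lambda)(h+d),\ (1/\lambda-1)(h-d)\big\}\ge v+2\sigma h .$$

If $\lambda=0$, then $z_q(v+h)\ge t_0+b$. So $p_q\ge t_0$, and again $f_q(p_q)\ge v+d\ge v+2\sigma h$.

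Thus $k$ free borrowers have level above $v+\sigma h+\eta$. Lemma 3(c) gives $L(p)\ge H(v+\sigma h)$. ∎

The next theorem allows a positive tolerance. It therefore also applies to a lender who replaces $B$ by any aggregator that is uniformly within $\eta/2$ of it.

**Theorem 3.** If $\rho>1$, there is a constant $a>0$ with the following property. For $K\le m/3$ and $0<\ell\le\delta K$, every admissible, $\ell$-deterrent mechanism with tolerance $\eta\ge0$ has

$$\ln D\ \ge\ a\min\Big\{\frac m{\lceil\ell\rceil},\frac1\eta\Big\}-1 .$$

*Proof.* Put $k=\lceil\ell/\delta\rceil$ and $h=\max\{60\delta k/m,\ 2\eta/\sigma\}$. It suffices to show that $\ln D\ge2\sigma\delta/h-1$.

First, $D\ge1$. Make every borrower straight, and fix any report. Consider a type that puts the funded borrowers at level $\alpha$ and $K$ others at level $\gamma$. The damage is at least $\ell$, so the penalty is at least 1. This settles the case $h>\delta/3$, because then $2\sigma\delta/h<1$.

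Now let $h\le\delta/3$. Use a standard $k$-contest whose $N$ remaining borrowers are bent at the levels $\alpha+5\delta t/N$, for $t=1,\dots,N$. The spacing is at most $h/(4k)$, so (4) holds for every $v\in[\alpha+h,\gamma-h]$. Define

$$\Gamma=\sup_{w\in[\alpha,\gamma]}H(w)e^{-\sigma w/h}.$$

By Lemma 3(a), $H$ vanishes on $[\alpha,\alpha+2h]$. For $w\in[\alpha+2h,\gamma-h]$, apply (4) with $v=w-\sigma h$ to get

$$H(w)e^{-\sigma w/h}\le\Gamma e^{-\sigma^2}\cosh\sigma\le\Gamma e^{-\sigma^2/2}.$$

So the supremum is determined by $w>\gamma-h$, which gives $\Gamma\le De^{-\sigma(\gamma-h)/h}$. By (3),

$$1\le H(\alpha+2\delta)\le De^{-\sigma(3\delta-h)/h}\le De^{-2\sigma\delta/h}.\qquad∎$$

### 4.2 Failure of the Median and the Trimmed Means

**Theorem 4.** Let $\rho=\infty$ and $K\le m/3$. In every efficient, admissible mechanism, some misreport has damage at least $2\delta K$ and penalty zero.

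*Proof.* Use a standard $K$-contest in which the remaining $N\ge K$ borrowers share one section, bent at $u=\alpha+3\delta$. This section equals $u$ on $[t_0,t_0+b]$.

Let $g(t)$ be the penalty when these borrowers have coordinate $t$ and the other free coordinates are $0$. By Lemma 3(b)–(d), $g(t)=H(u)$ throughout $[t_0,t_0+b]$. A convex non-decreasing function that is constant on an interval is also constant to the left of it. So $H(u)=g(0)=0$.

Now take the type that puts the free straight borrowers at level $u$ and the other free coordinates at $0$. Reporting $r$ has penalty zero and damage at least $2\delta K$. ∎

### 4.3 The Banded Scoring Mechanism

We now match Theorem 3 for efficient mechanisms. The idea is to flatten the kinks when computing payments, while still lending by the true aggregator. This can change the ranking of borrowers, so we score only the loans that are safe from the change.

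**Definition 4 (Banded scoring mechanism).** Let $\rho<\infty$ and $0<\ell\le K$. Put $k=\lfloor\ell/4\rfloor$ and $K'=K-k$. Lend efficiently, and pay each recommender as follows.

1. Sort the kinks of its $m$ sections by level. The *cuts* are the level of every $(k+1)$-th kink, the multiples of $\ell/(4K)$ in $(0,1)$, and $c$. Let $J$ be their number. The cuts divide $(0,1)$ into open intervals, called *bands*.
2. Let $\phi$ be piecewise linear with $\phi(c)=0$ and initial slope 1. Multiply its slope by $\rho$ at each cut.
3. For each $q$, split $[0,1]$ at the points where $f_q$ equals a cut lying strictly between $f_q(0)$ and $f_q(1)$. On each piece, let $\tilde f_q$ be the greatest convex function below $f_q$.
4. Let $T(r)$ consist of the $\min\{K',|x(r)|\}$ funded borrowers with the largest $\tilde f_q(r_q)$. Pay as in Lemma 1, with $\Lambda=\rho^J$.

Steps 1–3 use only the reports of the other recommenders.

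**Theorem 5.** The banded scoring mechanism is efficient and admissible. It satisfies $\Delta\le\frac\ell2(1+L)$ for all beliefs and reports, so it is $\ell$-deterrent. Its deficit is at most

$$\frac{4nK}{\ell}\,\rho^{\,1+4nm/\ell}.$$

*Proof.* There are at most $(n-1)m$ kinks, so

$$J\le1+\frac{4K}\ell+\frac{(n-1)m}{k+1}\le1+\frac{4nm}\ell .$$

Each band has width at most $\ell/(4K)$ and contains at most $k$ kinks. On each piece, $f_q$ and $\tilde f_q$ agree at the endpoints and take values in the closure of a single band. They differ on the piece only if $q$ has a kink in that band. In particular,

$$0\le f_q-\tilde f_q\le\ell/(4K). \tag{5}$$

*Convexity.* The function $g_q=\phi\circ\tilde f_q$ is convex and non-decreasing on each piece. Every slope of $\tilde f_q$ is an average of slopes of $f_q$ on the same piece. So at a splitting point, the left slope of $\tilde f_q$ is at most $\rho$ times the right slope. The slope of $\phi$ is multiplied by $\rho$ there, so $g_q$ is convex on $[0,1]$. Its values and slopes are at most $\rho^J$.

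*Optimality of $T(r)$.* A funded borrower has $f_q(r_q)>c$. Since $c$ is a cut, it also has $\tilde f_q(r_q)\ge c$, and so $g_q(r_q)\ge0$.

Suppose that an unfunded borrower $q$ has $w=\tilde f_q(r_q)>c$. By efficiency, $K$ borrowers are funded, and each such $q'$ has $f_{q'}(r_{q'})\ge f_q(r_q)\ge w$. If $\tilde f_{q'}(r_{q'})<w$, then $q'$ has a kink in the unique band $(v,v')$ with $v<w\le v'$. This holds for at most $k$ borrowers. Hence $T(r)$ has $K'$ members, all with $\tilde f_{q'}(r_{q'})\ge w$.

It follows that $T(r)$ maximizes $\sum_{q\in T}g_q(r_q)$ over all sets of size at most $K'$. Lemma 1 now gives admissibility and the bound on the deficit.

*Damage.* Each loan has profit between $-c$ and $1-c$, and at most $k$ funded loans lie outside $T(r)$. Using (5),

$$\max_{|S|\le K}W(S)\le k(1-c)+\frac\ell4+\max_{|T|\le K'}\sum_{q\in T}\big(\tilde f_q(p_q)-c\big),$$

$$W(x(r))\ge-kc+\sum_{q\in T(r)}\big(\tilde f_q(p_q)-c\big).$$

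Subtracting and applying (1) gives $\Delta\le k+\ell/4+\ell L/2\le\frac\ell2(1+L)$. ∎

**Corollary 1.** There is a constant $\epsilon>0$ such that the following hold for $K\le m/3$ and $1\le\ell\le\epsilon K$.

- If $\rho=1$, then $D^*=\Theta(K/\ell)$.
- If $1<\rho<\infty$, then $D^*=\exp(\Theta(m/\ell))$.
- If $\rho=\infty$, no efficient, admissible mechanism is $\ell$-deterrent.

*Proof.* For $\rho=1$, the upper bound is Theorem 1. For the lower bound, use a standard $K$-contest in which every borrower is straight. Convexity of $H$ and (3) give $D\ge H(\alpha+2\delta)\ge\delta K/\ell$.

The second case follows from Theorems 3 and 5, because $m/\ell\ge3/\epsilon$ is large. The third case is Theorem 4. ∎

The liquidity constraint is responsible for the last two cases. When $K=m$, let $c_{iq}=\inf\{t:f_q(t)>c\}$ be the threshold used in the truncated Winkler mechanism. Lend efficiently, and pay $\ell^{-1}[m+\sum_{q\in x(r)}(o_q-c_{iq})]$. A misreport that changes the decision on $q$ loses $|p_q-c_{iq}|/\ell\ge|f_q(p_q)-c|/\ell$. So deficit $2nm/\ell$ suffices for every rank-weighted aggregator.

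### 4.4 Interim Incentives

So far, we have chosen the beliefs of the others adversarially. We now draw them from a prior with full support, as York et al. do in their analysis of strict properness. The recommender must choose its report without seeing them.

**Theorem 6.** Suppose that $\omega_1>0$, $\rho>1$, and the other recommenders' beliefs are independent and uniform on $[0,1]$. There are constants $\kappa,a'>0$ with the following property. For $K\le\kappa m$, there are a type $p$ and a report $r$ such that every efficient, admissible mechanism has

$$\mathbb E[\Delta]\ge\delta K/2\qquad\text{and}\qquad\mathbb E[L]\le De^{-a'm/K}.$$

*Proof.* Since $\alpha>1-\omega_1$, every section has $f_q(0)<\alpha$. For the same reason, there are $t_1,t_2\in(0,1)$ with

$$B(t_1,1,\dots,1)=\alpha+2\delta,\qquad B(t_2,1,\dots,1)=\alpha+4\delta .$$

Let $F$ be a fixed set of $\lceil m/2\rceil$ borrowers. Outside $F$, put $p_q=r_q=t_1$. On $F$, put $p_q=t_2$ and $r_q=0$.

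Call a borrower *popular* if all other reports on it are at least $1-\delta$. Let $E$ be the event that $F$ and its complement each contain $K$ popular borrowers, and that $F$ contains $K$ straight borrowers. Each borrower has each property with constant probability, independently of the other borrowers. For small $\kappa$, a Chernoff bound gives $\Pr[E]\ge1-e^{-\Omega(m)}\ge1/2$.

On $E$, we have a $K$-contest. The borrowers funded under $r$ lie outside $F$, so their true levels are at most $\alpha+2\delta$. The popular borrowers in $F$ have true levels at least $\alpha+3\delta$. Thus $\Delta\ge\delta K$ on $E$. Since damage is never negative, the first claim follows. Also on $E$, Lemma 3 shows that $H$ is convex and that $L\le H(\alpha+4\delta)$.

Put $\mu=a_0\delta/64$, $J=\lfloor\mu m/(8K)\rfloor$ and $h=\delta/(4J)$. Divide $[\alpha+4\delta,\alpha+\frac92\delta]$ into $J$ intervals $[v-h,v+h]$. Call an interval *full* if $K$ free borrowers are bent at levels in its *target* $[v+h/4,v+h/2]$.

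For a full interval, (4) can be written as

$$H(v+\sigma h)-H(v-h)\le H(v+h)-H(v+\sigma h).$$

By convexity, this implies

$$H'_+(v+h)\ge\frac{1+\sigma}{1-\sigma}H'_+(v-h)\ge e^{2\sigma}H'_+(v-h).$$

Moreover, $H'_+(\alpha+\frac92\delta)\le2D/\delta$. So if $E$ holds and at least $J/2$ intervals are full, then

$$L\le H(\alpha+4\delta)\le3\delta H'_+(\alpha+4\delta)\le6De^{-\sigma J}.$$

If fewer than $J/2$ intervals are full, then some $\lceil J/2\rceil$ targets together hold the bends of fewer than $KJ\le\mu m/8$ free borrowers. Any fixed choice of that many targets has total length at least $\delta/32$. By Lemma 2, the number of free borrowers bent in them is binomial with mean at least $\mu m$. It falls below $\mu m/2$ with probability at most $e^{-\mu m/8}$. There are at most $2^J\le2^{\mu m/8}$ choices, so the total probability is $e^{-\Omega(m)}$.

Since $L\le D$ always, we obtain $\mathbb E[L]\le D(6e^{-\sigma J}+e^{-\Omega(m)})$. For small $\kappa$, this is at most $De^{-a'm/K}$. ∎

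For positive weights, the order of the exponent is tight. Apply Theorem 5 with $\ell=\delta K/2$ and take expectations. With deficit $e^{O(m/K)}$, every report with $\mathbb E[\Delta]\ge\delta K/2$ then has $\mathbb E[L]\ge1$.

### 4.5 Relation to Chen et al.'s Randomized Mechanisms

York et al. show that interim uncertainty can replace the randomization of Chen et al. [2011] as a source of strict incentives. For non-convex rank-weighted aggregators, the two can differ exponentially in cost. For randomized mechanisms, we measure penalty and damage in expectation over the mechanism's coins.

**Corollary 2.** Let $K=1$, $m\ge3$, $\rho>1$ and $0<\ell\le\delta$.

(a) Every deterministic, admissible, $\ell$-deterrent mechanism, efficient or not, has $\ln D\ge a\min\{m,1/\ell\}-1$.

(b) If all weights are positive, some such mechanism has $D\le\ell^{-1}\exp(O(\min\{m,1/\ell\}))$.

(c) Some randomized, admissible, $\ell$-deterrent mechanism has $D\le32nm/\ell^3$.

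*Proof.* (a) A truthful report has penalty zero, so its damage is below $\ell$. The mechanism therefore has tolerance $\ell$, and Theorem 3 applies.

(b) Theorem 1 gives the bound with $m$ in the exponent. For the other bound, let $\tilde B(y)=\mathbb E\,B(y+\xi)$, where $\xi$ is uniform on $[-\ell/4,\ell/4]^n$. Then $|\tilde B-B|\le\ell/4$. The sections $\tilde f_q$ of $\tilde B$ have derivatives that lie in $[\omega_*,1]$ and are $(2/\ell)$-Lipschitz. Put

$$\theta=\frac2{\ell\omega_*^2},\qquad\phi(v)=\frac{e^{\theta(v+1)}-e^{\theta(c+1)}}\theta .$$

Each $\phi\circ\tilde f_q$ is convex, because $\theta(\tilde f_q')^2+\tilde f_q''\ge0$ almost everywhere. Lend efficiently for $\tilde B$, and apply Lemma 1 with $K'=1$, $T(r)=x(r)$ and $\Lambda=e^{3\theta}$. This gives $\Delta\le\frac\ell2(1+L)$ with deficit at most $4ne^{3\theta}/\ell$.

(c) We use exploration in the manner of Chen et al. With probability $\ell/2$, lend to a uniformly random borrower $q$ and pay each recommender $A(1-(r_q-o_q)^2)$, where $r$ is its own report and $A=32m/\ell^3$. Otherwise, lend efficiently and pay nothing. Then

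$$L=\frac{A\ell}{2m}\|p-r\|_2^2,\qquad\Delta\le\frac\ell2+2\|p-r\|_\infty .$$

So $\Delta\ge\ell$ implies $\|p-r\|_\infty\ge\ell/4$, and hence $L\ge1$. ∎

## 5 Conclusion

Among rank-weighted aggregators, the linear cost of VCG scoring extends exactly to those whose weights never decrease with rank. Any decrease makes efficient elicitation either exponentially expensive in $m/\ell$ or impossible. When it is possible, the banded scoring mechanism attains the optimal exponent up to a constant factor.

Several questions remain. Our bounds are asymptotic for fixed $n$, and we have not optimized their constants. The lower bounds assume ex post incentive compatibility, so they do not cover mechanisms that are truthful only under one known prior. They also do not cover payments that depend non-additively on several repayments. Finally, for many loans and large $\ell$, we do not know the cost when a deterministic mechanism may make a few arbitrarily poor loans.

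## Appendix: Proof of Lemma 2

If $\rho=1$, then $\omega_n>0$. When all others report $c$, the section has slope $\omega_n$ on $[c,1]$. Take $\delta=\omega_n(1-c)/6$ and $\alpha=c+\delta/2$.

Now let $\rho>1$. Choose $c<y_1<\dots<y_{n-1}<1$, with $y_1>1-\omega_1$ if $\omega_1>0$. Let $s$ be the least gap in the sequence $0,y_1,\dots,y_{n-1},1$. The kink at $y_j$ has level

$$\beta(y)=\sum_{l\le j}\omega_ly_l+\sum_{l>j}\omega_ly_{l-1}.$$

This is a linear function whose coefficients are non-negative and sum to 1. Put $\alpha=\beta(y)$ and $\delta=\omega_*s/40$, so that $b=s/2$. Since $s\le y_1\le\alpha\le1-s$, we have $\alpha>c$, $\gamma<1$, and the first listed claim.

Consider the reports $y'=y+\zeta+\tau\mathbf 1$, where $\zeta_1=0$, $\|\zeta\|_\infty\le\delta$ and $-\delta\le\tau\le7\delta$. Each report moves by at most $8\delta\le s/5$, so every gap remains at least $b$. The kink now has level $u=\alpha+\beta(\zeta)+\tau$. For each $\zeta$, this takes every value in $[\alpha,\gamma+\delta]$ as $\tau$ varies.

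If $u\in[\alpha,\gamma]$, the section is bent at $u$. If $u\in(\gamma,\gamma+\delta]$, the section is straight, because the piece to the left of the kink spans at least $\omega_jb\ge20\delta$ in level.

The map $(\zeta_2,\dots,\zeta_{n-1},\tau)\mapsto y'$ preserves volume. So for every Borel set $I\subseteq[\alpha,\gamma+\delta]$, the reports of this form with $u\in I$ have volume $(2\delta)^{n-2}|I|$. This proves the remaining claims with $a_0=(2\delta)^{n-2}$. ∎
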